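# One More Evaluator Is Worth More Than Reward Feedback in Top-$K$ Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem in which $J$ noisy and biased evaluators score every arm and the learner selects $K$ arms per round. We ask what it is worth to observe the rewards. The evaluators are conditionally independent, smooth in the reward, and informative on average. Their calibration, their noise laws and the reward distribution are unknown. For large $J$, we show that a greedy learner that never sees a reward catches up with the Bayes oracle that knows the whole model but has two evaluators fewer, up to a term exponentially small in $J^{1/4}$. For continuous noise such as Gaussian noise, one evaluator suffices. The learner's long-run loss to the full Bayes oracle is then $\widetilde O(1/J)$ times the value of one evaluator, and at most $\widetilde O(J^{-5/2})$ per arm. Both rates are optimal. With polylogarithmically many extra evaluators, the same learner keeps up with the Bayes oracle even when the reward distribution changes arbitrarily at every round.

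## 1 INTRODUCTION

Suppose that a platform runs $J$ classifiers on every post and sends the $K$ posts that look most harmful to human reviewers. The classifiers are noisy, and each distorts severity in its own unknown way. To improve its selection, the platform can calibrate the classifiers on the reviewers' verdicts, or it can add a classifier. The first option is delicate, because verdicts exist only for the posts that earlier rankings picked. In related tasks, such as choosing among the answers of a language model with a panel of verifiers (Lee et al., 2026), there may be no verdicts at all.

Garcelon et al. (2021) model this task as a multi-armed bandit with noisy evaluations and treat two cases. For generalized linear evaluators, they gather rewards by forced exploration and obtain regret $\widetilde O(T^{2/3})$. For linear evaluators, their algorithm ESAG has regret $\widetilde O(\sqrt T)$ and uses no rewards. ESAG also does well on their real data, where linearity fails. This leaves a basic question: outside the linear model, what is reward feedback worth?

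In this paper we answer in units of evaluators, as Bulow and Klemperer (1996) priced optimal auction design in units of bidders. Our learner masks each evaluation, predicts it from the others, and ranks arms by the average prediction. We compare its true reward with that of the Bayes oracle, which no amount of feedback can beat. For large nonparametric panels we prove three results. **1)** For every fixed reward distribution, one or two extra evaluators make up for having neither feedback nor knowledge of the model. **2)** Polylogarithmically many extra evaluators suffice when the reward distribution changes arbitrarily, simultaneously for all increasing functions of the reward. **3)** Feedback still has positive value, and our bounds for the stationary continuous case are tight up to logarithms.

## 2 PRELIMINARIES

At round $t$ there are $K_t$ fresh independent arms, with $K<K_t\le K_{\max}$. Their rewards are drawn from a law $\nu_t$ on $[0,1]$. The sequence $(K_t,\nu_t)$ is arbitrary and fixed in advance. The learner sees the evaluations of all arms and selects $K$ of them. It is *reward-free* if it never uses a reward.

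An arm with reward $r$ receives evaluations $X=(X_1,\dots,X_J)$ with law $P_r$. We write $P_\mu=\int P_r\,\mu(dr)$, and $X_{-D}$ for the evaluations outside a set $D$. Each $X_j$ may lie in any space, and it comes with a known summary $\psi_j(X_j)\in[0,1]$, such as a rescaled rating or the logistic function of a real score. Let
$$f_j(r)=\mathbb E_r\psi_j(X_j),\qquad F=\frac1J\sum_j f_j .$$
Primes denote derivatives in the reward, and $B\ge1$ is a fixed constant.

**Assumption 1 (Smooth evaluators).** Given $r$, the $X_j$ are independent, with positive densities $p_j(\cdot\mid r)$ relative to fixed measures. The function $\ell_j(y,r)=\log p_j(y\mid r)$ is $C^2$ in $r$. There are functions $W_j\ge 1$ such that, for all $r$,
$$|\ell_j'(y,r)|\le W_j(y),\qquad |\ell_j''(y,r)|\le W_j(y),\qquad \mathbb E_r e^{W_j(X_j)/B}\le2 .$$

**Assumption 2 (Informative on average).** $F'(r)\ge1/B$ for all $r$.

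Individual evaluators may be useless, decreasing or non-monotone. We call the panel *diffuse* if, for every $r$, at least $J/B$ of the variables $\ell_j'(X_j,r)$ have a Lebesgue density bounded by $B$ under $P_r$. The next assumption only controls the speed of learning.

**Assumption 3 (Entropy).** For some $\beta\ge1$, each $p_j$ lies in a known class that, for every $u\in(0,1)$, has a $u$-cover of size $\exp(Bu^{-\beta})$ in the distance $\sup_r\mathrm{TV}$.

An example is the additive model $X_j=g_j(r)+\epsilon_j$ with logistic $\psi_j$. Let the unknown $g_j$ be bounded in $C^2$, with slopes bounded below by a positive constant. Let the noise be sub-Gaussian with an unknown density $e^{-U_j}$, where $U_j$ has a bounded continuous second derivative. Then all three assumptions hold with $\beta=1$, and the panel is diffuse if the $U_j$ are uniformly strongly convex. Asm. 1 and 3 also cover Gaussian noise whose variance depends smoothly on the reward, and discrete ratings with smooth probabilities bounded away from zero.

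Unless stated otherwise, $c$, $C$ and $J_0$ are positive constants that depend only on $B$ and $\beta$, and $J\ge J_0$.

## 3 RELATED WORK

Our problem can be viewed in three ways. The first is as a bandit with noisy features. Garcelon et al. (2021), following Yun et al. (2017), compete with a fixed weighted average of the evaluations. They assume a known link and known noise levels, but they do not need smooth noise or a large panel. Our benchmark is the best of all selection rules.

The second is as unsupervised aggregation. For discrete labels, accuracies can be learned from agreement (Dawid and Skene, 1979; Parisi et al., 2014), and the optimal error exponent is known (Gao et al., 2016). For a continuous latent variable, there are consistency results for nonparametric item response models (Douglas, 1997) and minimax rates for ranking (Pilliat et al., 2023). These guarantees are too coarse to detect the contribution of a single evaluator.

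The third is as empirical Bayes with replicates. The closest work is Aurora (Ignatiadis et al., 2023), which builds on Johns (1957) and Krutchkoff (1967); see also Batson and Royer (2019). Aurora averages the predictions of held-out replicates, and we take this construction from it. For i.i.d. *unbiased* replicates, each prediction is a posterior mean. Jensen's inequality then shows that their average has squared error at most the Bayes risk with one replicate fewer. Neither step is available here: **1)** each prediction targets a different unknown function of the reward; **2)** the value of a ranking is not concave in the score.

Counting a loss in observations goes back to the deficiency of Hodges and Lehmann (1970). Our analysis uses the classical approximation of a smooth likelihood by an exponential family, and our lower bound exploits statistical curvature (Efron, 1975). Unlike expansions of the posterior, our argument needs no regularity of the prior.

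## 4 STATIONARY CASE

### 4.1 The Oracle Strategy

The Bayes oracle knows $\nu_t$ and all the $p_j$. If it is denied the evaluators in $D$, its best strategy is to rank arms by $\mathbb E[r\mid X_{-D}]$. Let $V_t^{(k)}$ be its expected reward at round $t$, averaged over all $D$ of size $k$. When evaluators are recruited i.i.d. from a population, this is the oracle with a panel of size $J-k$. For a learner with expected reward $V_t$, define
$$R_T^{(k)}=\sum_{t=1}^T\big(V_t^{(k)}-V_t\big).$$
Every learner has $V_t\le V_t^{(0)}$, even one that observes all past rewards. The difference $V_t^{(0)}-V_t^{(k)}$ is the *value of $k$ evaluators*.

### 4.2 The Masked-Evaluation Greedy Algorithm

For a reward law $\mu$, define the *masked score*
$$s_\mu(x)=\frac1J\sum_{j=1}^J\mathbb E_{P_\mu}\big[\psi_j(X_j)\mid X_{-j}=x_{-j}\big].$$
It depends only on the law of the evaluations.

> **Algorithm 1: Masked-Evaluation Greedy (MEG).** At each round $t$:
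> 1. For each $j$, regress $\psi_j(X_j)$ on $X_{-j}$ using all past arms, selected or not.
> 2. Let $\hat s_t$ be the average of the $J$ fitted functions, with $\hat s_1=0$.
> 3. Select the $K$ arms with the largest $\hat s_t$, breaking ties at random.

The training data do not depend on past selections, so there is no selection bias. For $t\ge2$ put
$$n_t=\sum_{u<t}K_u,\qquad \mu_t=\frac1{n_t}\sum_{u<t}K_u\nu_u,\qquad \mathcal E_t=\mathbb E\,\big|\hat s_t(X)-s_{\mu_t}(X)\big|,$$
where $X\sim P_{\mu_t}$ is independent of the past. Set $\mathcal E_1=1$.

**Theorem 1.** *Let $\nu_t=\nu$ be any fixed law, let Asm. 1 and 2 hold, and let $\log J\le\Lambda\le J^{1/4}$. With any regression method, MEG satisfies*
$$V_t^{(0)}-V_t\le C\sqrt{\frac{\Lambda^3}{J}}\,\big(V_t^{(0)}-V_t^{(2)}\big)+K_t\big(e^{-\Lambda}+C\mathcal E_t\big).\tag{1}$$
*If the panel is diffuse, then also*
$$V_t^{(0)}-V_t\le C\,\frac{\Lambda^3}{J}\,\big(V_t^{(0)}-V_t^{(1)}\big)+K_t\big(e^{-\Lambda}+C\mathcal E_t\big),\tag{2}$$
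$$V_t^{(0)}-V_t\le CK_t\big(J^{-5/2}\log^5J+\mathcal E_t\big).\tag{3}$$

Although each regression has $J-1$ inputs, there is no curse of dimensionality.

**Lemma 1.** *Under Asm. 1 and 3, there is a regression method with $\mathcal E_t\le CJn_t^{-1/(2+\beta)}$ for $t\ge2$ and every sequence $(\nu_t)$.*

Take $\Lambda=J^{1/4}$, with $k=1$ for a diffuse panel and $k=2$ otherwise. The factor in front of the value of the evaluators is then at most $1/2$, so the method of Lem. 1 gives
$$R_T^{(k)}\le K_{\max}\Big(CJ\,T^{\frac{1+\beta}{2+\beta}}+Te^{-J^{1/4}}\Big).$$
MEG strictly *outperforms* this oracle as soon as the last term in (1) or (2) falls below half the value of the $k$ evaluators. The factors in (1) and (2) do not depend on $\nu$, $K$ or $K_t$. In particular, $\nu$ may have atoms and gaps, and the selected fraction may be tiny.

The proof compares two scales. Let $v$ be the posterior variance of an arm's reward. One evaluator moves the posterior mean by about $v$. We show that the masked score reverses two arms only if their posterior means are within about $v/\sqrt J$. It therefore errs only on arms so close to the selection threshold that one or two evaluators could move them across it in either direction. On those arms, an oracle that lacks these evaluators loses much more.

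## 5 DRIFTING CASE

We now allow any sequence $(\nu_t)$. We also let a selected arm pay $h(r)$, for an unknown nondecreasing $h:[0,1]\to[0,1]$. The oracle knows $h$ and the current $\nu_t$, and it ranks by $\mathbb E[h(r)\mid X_{-D}]$. Write $R_T^{(k)}(h)$ for the resulting regret. The algorithm is unchanged.

**Theorem 2.** *Let Asm. 1–3 hold, $\log J\le\Lambda\le J^{1/8}$, and $C\Lambda^2\le k\le J$. For every sequence $(\nu_t)$ and every $h$, MEG with the method of Lem. 1 satisfies*
$$R_T^{(k)}(h)\le K_{\max}\big(Te^{-\Lambda}+e^{C\Lambda}\big).$$

For horizons between a fixed power of $J$ and $\exp(J^{1/8})$, this gives regret $2K_{\max}T^{1-c}$ against an oracle that lacks only $O(\log^2T)$ evaluators. No variation budget is needed, unlike in ordinary non-stationary bandits (Besbes et al., 2014). The guarantee covers all the payoffs $h(r)=\mathbf 1\{r>a\}$ at once. Whatever severity the platform later declares a violation, MEG has caught almost as many violations as this oracle tuned to that level.

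## 6 LOWER BOUND

**Theorem 3.** *Fix $K_{\max}$, and let the constants depend on it.*

*(a) For all large even $J$, there are two stationary diffuse instances with Gaussian noise, satisfying Asm. 1–3 with an absolute constant $B$, such that every reward-free learner has on one of them*
$$R_T^{(0)}\ge cTJ^{-5/2}\qquad\text{and}\qquad R_T^{(0)}\ge\frac cJ\sum_{t=1}^T\big(V_t^{(0)}-V_t^{(1)}\big).$$

*(b) For every $k$ there is a $B$ such that, for all large even $J$, there is a stationary instance on which every reward-free learner has $R_T^{(k)}(h)\ge T/J$ for some $h$.*

By part (a), the rates in (2) and (3) are optimal up to logarithms. For diffuse panels and fixed $K_{\max}$, the worst-case long-run price of having no feedback is therefore $\widetilde\Theta(J^{-5/2})$ per round. By part (b), no absolute number of extra evaluators can replace $k$ in Thm. 2.

## 7 DISCUSSION

In a large smooth panel, the evaluations alone almost determine the optimal ranking. Learning without rewards is thus nearly optimal well beyond the linear model.

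**Extensions.** Three limitations remain.

- *Small panels.* The threshold $J_0$ given by our proof is very large. The theorems identify rates and do not certify panels of practical size.
- *Computation.* Thm. 1 accepts any regression method, but the method of Lem. 1 searches a cover and is not efficient.
- *Dependence.* Each $X_j$ may be a block of correlated classifiers, but errors shared by the whole panel are not covered.

# Appendix

## A INVERSIONS OF THE MASKED SCORE

In App. A and B we assume $\log J\le\Lambda=O(J^{1/4})$, where the implied constant affects only $J_0$. Put
$$\varepsilon=e^{-\Lambda},\qquad w=12B\sqrt{\Lambda/J}.$$
Then $w\Lambda\to0$ as $J\to\infty$. All intervals of rewards are intersected with $[0,1]$.

### A.1 Typical Evaluations

For a point $(r,x)$, write $\xi_j=\ell_j'(x_j,r)$ and $L_x(\rho)=\sum_j\ell_j(x_j,\rho)$. Let $I_j(r)=\mathbb E_r\xi_j^2$ and $I=\sum_jI_j$. Since $p_j(y\mid\rho)\le p_j(y\mid r)e^{W_j(y)|\rho-r|}$, Asm. 1 permits differentiation under the integral. This gives
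$$\mathbb E_r\xi_j=0,\quad f_j'(r)=\mathbb E_r[\psi_j\xi_j],\quad |f_j'|+|f_j''|\le C,\quad \mathbb E_r\ell_j''(X_j,\rho)=-I_j(\rho)+O(|\rho-r|).\tag{4}$$
Since $(f_j')^2\le I_j\le C$, Asm. 2 gives $J/B^2\le I\le CJ$. Define
$$\tau(\rho,x)=L_x'(\rho)+\int_0^\rho I .$$
Call $(r,x)$ *typical* if:

- **(T1)** $\max_jW_j(x_j)\le C\Lambda$ and $\sum_jW_j(x_j)^2\le CJ$;
- **(T2)** $|\sum_jf_j'(r)\xi_j|\le CJw$;
- **(T3)** $|\tau(\rho,x)-\tau(r,x)|\le C\Lambda$ whenever $|\rho-r|\le7w$.

Let $\pi_x^\mu$ denote the posterior of the reward under the prior $\mu$. Call $(r,x)$ *$(\mu,D)$-concentrated* if $\pi^\mu_{x_{-D}}$ has mass at most $\varepsilon$ outside $[r-w,r+w]$. Call it *$\mu$-good* if it is typical and $(\mu,D)$-concentrated for all $|D|\le1$.

**Lemma 2.** *(a) For every $r$, the point $(r,X)$ is typical with $P_r$-probability at least $1-C\varepsilon$.*

*(b) If $r\sim\mu$ and $|D|\le\sqrt J$, then $(r,X)$ is $(\mu,D)$-concentrated with probability at least $1-4\varepsilon^7$, even with radius $w/2$ in place of $w$.*

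*Proof.* (a) A union bound controls $\max_jW_j$. Bernstein's inequality for the $W_j^2$, truncated at $C\Lambda^2$, gives the rest of (T1) with failure probability $e^{-cJ/\Lambda^2}\le\varepsilon$. Condition (T2) is Bernstein's inequality for centered sub-exponential variables.

For (T3), let $Y_\rho=L_X''(\rho)-\mathbb E_rL_X''(\rho)$. Sub-exponential tails give $\mathbb E_r\exp(\sqrt{\Lambda/J}\,|Y_\rho|)\le e^{C\Lambda}$. By Jensen's inequality, the same bound holds for the average of $|Y_\rho|$ over $|\rho-r|\le7w$. That average is therefore at most $C\sqrt{J\Lambda}$ with probability $1-\varepsilon$. By (4), $\partial_\rho\tau(\rho,X)=Y_\rho+O(Jw)$ on this interval. Integrating gives (T3).

(b) Draw $\rho$ from the posterior given $X_{-D}$. Then $(\rho,X_{-D})$ and $(r,X_{-D})$ have the same law. By Hoeffding's inequality, $J^{-1}\sum_{j\notin D}\psi_j(X_j)$ is within $3\sqrt{\Lambda/J}$ of both $F(r)$ and $F(\rho)$ with probability at least $1-4\varepsilon^8$. On this event $|\rho-r|\le w/2$ by Asm. 2. Markov's inequality completes the proof. ∎

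### A.2 Exponential Tilts

For a law $\pi$ on $[0,1]$, write $\pi(g)=\int g\,d\pi$, so that $\pi(\rho)$ is its mean. Let $v(\pi)$ be its variance. For a payoff $h$, let
$$\kappa(\pi)=\mathrm{Cov}_\pi(h(\rho),\rho)=\frac12\iint\big(h(\rho)-h(\tilde\rho)\big)(\rho-\tilde\rho)\,\pi(d\rho)\,\pi(d\tilde\rho).\tag{5}$$
The integrand lies in $[0,1]$, and $\kappa=v$ when $h$ is the identity. If $\pi(H^c)\le\varepsilon$, the conditioned law $\pi^H$ therefore satisfies
$$\mathrm{TV}(\pi,\pi^H)\le\varepsilon,\qquad \kappa(\pi^H)/2\le\kappa(\pi)\le\kappa(\pi^H)+\varepsilon .\tag{6}$$

**Lemma 3.** *Let $\pi_0$ be a law on an interval $H$ of length at most $8w$, and let $\pi_u\propto e^{u\delta}\pi_0$ for $u\in[0,1]$. Suppose $|\delta'-\lambda|\le\gamma$ on $H$. Put $M=|\lambda|+\gamma$, $\bar\kappa=\int_0^1\kappa(\pi_u)\,du$ and $\bar v=\int_0^1v(\pi_u)\,du$. Then*
$$|\pi_1(h)-\pi_0(h)-\lambda\bar\kappa|\le\gamma\bar\kappa,\qquad \kappa(\pi_u)\le e^{16wM|u-\tilde u|}\,\kappa(\pi_{\tilde u}).\tag{7}$$
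*If $|g''|\le C$ and $r\in H$, then*
$$\pi_1(g)-\pi_0(g)=g'(r)\big(\pi_1(\rho)-\pi_0(\rho)\big)+O(wM\bar v).\tag{8}$$

*Proof.* We have $\frac d{du}\pi_u(g)=\mathrm{Cov}_{\pi_u}(g,\delta)$. Write this covariance as a double integral, as in (5). The difference quotients of $\delta$ lie in $[\lambda-\gamma,\lambda+\gamma]$, which gives the first claim. The function $g(\rho)-g'(r)\rho$ is $Cw$-Lipschitz on $H$, which gives (8). The second claim in (7) follows from (5) and $d\pi_u/d\pi_{\tilde u}\le e^{8wM|u-\tilde u|}$. ∎

Masking one evaluator changes a prediction by about one posterior variance. These changes nearly cancel in the average.

**Lemma 4.** *Let $(r,x)$ be $\mu$-good. Let $\pi$ be $\pi^\mu_x$ conditioned on an interval $H\supseteq[r-w,r+w]$ of length at most $8w$. Then*
$$|s_\mu(x)-\pi(F)|\le Cw\,v(\pi)+\varepsilon .$$

*Proof.* Conditional independence gives $s_\mu(x)=J^{-1}\sum_j\pi^\mu_{x_{-j}}(f_j)$. Conditioning each posterior on $H$ changes this by at most $\varepsilon$.

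The $j$-th conditioned posterior $\pi^{(j)}$ is the tilt of $\pi$ by $-\ell_j(x_j,\cdot)$. Apply Lem. 3 with $\lambda=-\xi_j$ and $\gamma=8wW_j$. By (T1), $wW_j\le1$, so $\bar v=v(\pi)(1+O(wW_j))$. Hence
$$\pi^{(j)}(f_j)-\pi(f_j)=-f_j'(r)\,\xi_j\,v(\pi)+O\big(wW_j^2\,v(\pi)\big).$$
Average over $j$, using (T2) for the first term and (T1) for the second. ∎

### A.3 Which Pairs Can Be Reversed

**Lemma 5.** *Let $(r,x)$ and $(\tilde r,\tilde x)$ be $\mu$-good, and suppose $s_\mu(x)\le s_\mu(\tilde x)+\zeta$ with $\zeta\ge\varepsilon$.*

*(a) We have $\pi_x^\mu(\rho)-\pi_{\tilde x}^\mu(\rho)\le Cw\Lambda\,v(\pi_x^\mu)+C\zeta$.*

*(b) Either $\mathrm{TV}(\pi_x^\mu,\pi_{\tilde x}^\mu)\le C\sqrt{J\zeta}$, or*
$$\pi_x^\nu(h)-\pi_{\tilde x}^\nu(h)\le C\Lambda\,\kappa(\pi_x^\nu)+2\varepsilon$$
*for every payoff $h$ and every prior $\nu$ for which both points are $(\nu,\emptyset)$-concentrated.*

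*Proof.* **Distant rewards.** Suppose $|r-\tilde r|>3w$, and condition each posterior on its own window of radius $w$. If $r<\tilde r$, the first window lies below the second. Then (a) and the second alternative of (b) follow from (6).

If $r>\tilde r$, the conditioned means differ by some $\Delta\ge w$. By Lem. 4 and Asm. 2, $\Delta/B\le\zeta+Cw^3+2\varepsilon$. Thus $w\le\Delta\le C\zeta$. This proves (a), and the first alternative of (b) holds because its right side exceeds $1$.

**Nearby rewards.** Suppose $|r-\tilde r|\le3w$. Let $\pi_1$ and $\pi_0$ be $\pi_x^\mu$ and $\pi_{\tilde x}^\mu$ conditioned on $H=[r-4w,r+4w]$. They differ by the tilt $\delta=L_x-L_{\tilde x}$. By (T3), Lem. 3 applies with
$$\lambda=\tau(r,x)-\tau(\tilde r,\tilde x),\qquad \gamma=C\Lambda .$$
By (T1), $|\lambda|\le CJ$. Put $\Delta=\pi_1(\rho)-\pi_0(\rho)$. From (7) and $\int_0^1e^{-au}du\ge1/(1+a)$,
$$M\bar v\le|\Delta|+2\gamma\bar v,\qquad v(\pi_0)+v(\pi_1)\le2(1+16wM)\bar v\le CM\bar v.\tag{9}$$
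Lem. 4, (8) and (9) give
$$s_\mu(x)-s_\mu(\tilde x)=F'(r)\Delta+O\big(w|\Delta|+w\gamma\bar v+\varepsilon\big).$$
Since $F'\ge1/B$ and $w$ is small, it follows that
$$\Delta\le Cw\gamma\bar v+C\zeta.\tag{10}$$
The conditioned posteriors under $\nu$ differ by the same tilt $\delta$. We distinguish three cases, and use (6) in each to remove the conditioning.

- *If $\lambda\le-\gamma$*, the tilt lowers the mean of every nondecreasing function, by (7). This gives (a) and the second alternative of (b).
- *If $-\gamma<\lambda\le2\gamma$*, then $M\le3\gamma$ and $wM$ is small. By (7), $\bar v\le2v(\pi_1)$, so (10) gives (a). Under $\nu$, the same argument gives $\bar\kappa\le4\kappa(\pi_x^\nu)$, and the mean of $h$ rises by at most $M\bar\kappa$. This is the second alternative of (b).
- *If $\lambda>2\gamma$*, then $\Delta\ge\lambda\bar v/2\ge\gamma\bar v$. Now (10) gives $\Delta\le C\zeta$, which proves (a), and $\lambda\bar v\le C\zeta$. The first alternative of (b) follows from
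$$2\,\mathrm{TV}(\pi_1,\pi_0)\le\int_0^1\sqrt{\mathrm{Var}_{\pi_u}\delta}\;du\le M\sqrt{\bar v}\le C\sqrt{J\zeta}.\qquad ∎$$

## B THE VALUE OF AN EVALUATOR

Fix a round with reward law $\nu$, and a payoff $h$. Write $m(x)=\pi_x^\nu(h)$ and $\kappa(x)=\kappa(\pi_x^\nu)$. Expectations are over $r\sim\nu$ and $X\sim P_r$. We treat three cases together:

1. $k=1$, and the panel is diffuse;
2. $k=2$;
3. $\log J\le k=O(J^{1/4})$ and $\Lambda=O(J^{1/8})$, where the implied constants again affect only $J_0$.

In each case $wk^{3/2}\to0$ and $J/(k^2\Lambda)\to\infty$.

**Proposition 1.** *There is a constant $c_*>0$ with the following property. Let $V_t$ be the value of ranking by a fixed function $\hat s$. Suppose that, for some $\eta\in[w,c_*\sqrt k]$ and some function $e\ge0$, all pairs of points satisfy*
$$\hat s(x)\le\hat s(\tilde x)\ \Longrightarrow\ m(x)-m(\tilde x)\le\eta\,\kappa(x)+e(r,x)+e(\tilde r,\tilde x).\tag{11}$$
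*Put $\chi=\eta$ in case 1 and $\chi=1$ otherwise. Then*
$$V_t^{(0)}-V_t\le\frac{C\eta\chi}{\sqrt k}\big(V_t^{(0)}-V_t^{(k)}\big)+CK_t\big(\mathbb Ee+J\varepsilon\big).$$

*Proof.* **Reduction to a fixed fraction.** For any score, let $Q$ be an arm's upper quantile rank. Ties are broken by an independent uniform variable, so $Q$ is uniform. The arm is selected when $Q\le\Theta$, where $\Theta$ is the $K$-th smallest of the other $K_t-1$ ranks. The value of the score is thus $K_t\,\mathbb E[m\mathbf 1\{Q\le\Theta\}]$, where $\Theta$ is independent of the arm and its law does not depend on the score. It suffices to compare the events $S=\{Q\le p\}$ for each fixed $p\in(0,1)$.

Let $S^*$ be this event for the score $m$. Choose $\theta\in[0,1]$ with $m\ge\theta$ on $S^*$ and $m\le\theta$ outside it. Any $S$ of probability $p$ has
$$\mathrm{loss}(S):=\mathbb E[m\mathbf 1_{S^*}]-\mathbb E[m\mathbf 1_S]=\mathbb E\big[(m-\theta)_+\mathbf 1_{S^c}+(\theta-m)_+\mathbf 1_S\big].$$
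The oracle without $D$ therefore has loss at least $\mathbb Eb_D$, where
$$b_D=\min\big\{\mathbb E[(m-\theta)_+\mid X_{-D}],\ \mathbb E[(\theta-m)_+\mid X_{-D}]\big\}.$$

**The learner's loss.** Let $S$ be the event for $\hat s$. The events $S^*\setminus S$ and $S\setminus S^*$ have the same probability $q$. If $q>0$, draw $(r,x)$ from the first and $(\tilde r,\tilde x)$ from the second. Then $\mathrm{loss}(S)=q\,\mathbb E[m(x)-m(\tilde x)]$, while $\hat s(x)\le\hat s(\tilde x)$ and $m(x)\ge\theta\ge m(\tilde x)$.

By (11), the gap $m(x)-m(\tilde x)$ is at most $2e(r,x)+2e(\tilde r,\tilde x)$ or at most $2\eta\kappa(x)$. Hence
$$\mathrm{loss}(S)\le2\,\mathbb Ee+2\eta\,\mathbb E[\kappa\mathbf 1_{\mathcal B}],\qquad \mathcal B=\{|m-\theta|\le2\eta\kappa\}.\tag{12}$$

**Pivotal sets.** Fix $r$, and put $\xi_D(y)=\sum_{j\in D}\ell_j'(y_j,r)$ and $W_D(y)=\sum_{j\in D}W_j(y_j)$. Let $Y$ be a fresh draw of the evaluations in $D$. Call $D$ *pivotal* at $(r,x)$ if $W_D(x_D)\le C_0k$ and, for both signs,
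$$P_r\Big(\pm\big(\xi_D(Y)-\xi_D(x_D)\big)\ge c_0\sqrt k,\ \ W_D(Y)\le C_0k\Big)\ge c_0.\tag{13}$$
In case 1, we also require $\xi_D(Y)$ to have density at most $B$.

For suitable constants $c_0$ and $C_0$, a uniformly random $D$ of size $k$ is pivotal at $(r,X)$ with probability at least $c$. To see this, we may ignore the constraints on $W_D$, since by Markov's inequality they lower each probability by at most $C/C_0$.

- *Case 1.* The density condition holds with probability at least $1/B$. It then suffices that $\xi_D(x_D)$ lie between its quartiles. Each move of size $1/(8B)$ then has probability at least $1/8$.
- *Case 2.* By (4) and Asm. 2, at least $cJ$ evaluators have $f_j'(r)\ge1/(2B)$. For these, $\mathbb E_r(\xi_j)_+=\mathbb E_r(\xi_j)_-\ge1/(2B)$. The Paley–Zygmund inequality gives $P_r(\pm\xi_j\ge a)\ge2q_0$ for constants $a,q_0>0$. Call a value $z$ of $\xi_j$ *high* if $z\ge a$ and $P_r(\xi_j\ge z)\ge q_0$, and define *low* symmetrically. Each has probability at least $q_0$. Suppose $D$ has one high and one low value. With probability at least $q_0^2$, redrawing does not lower the first and raises the second by at least $2a$. The downward move is symmetric.
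- *Case 3.* The variance $\sigma^2=\sum_{j\in D}I_j(r)$ has mean at least $k/B^2$ and is at most $Ck$. So $\sigma^2\ge ck$ with probability at least $c$. For such $D$, the Berry–Esseen theorem puts $\xi_D/\sigma$ within Kolmogorov distance $C/\sqrt k$ of a standard normal. It then suffices that $|\xi_D(x_D)|\le\sigma$.

Changing one evaluation changes the fraction of pivotal sets by at most $k/J$. By McDiarmid's inequality, this fraction is at least a positive constant except with probability $e^{-cJ/k^2}\le\varepsilon$.

Let $\mathcal F_D$ be the event that $x\in\mathcal B$, that $\kappa(x)\ge\varepsilon/w$, that $D$ is pivotal, and that $(r,x)$ is both $(\nu,\emptyset)$- and $(\nu,D)$-concentrated. With Lem. 2(b) and $\eta/w\le J$, inequality (12) becomes
$$\mathrm{loss}(S)\le C\eta\operatorname{avg}_D\mathbb E[\kappa\mathbf 1_{\mathcal F_D}]+C(\mathbb Ee+J\varepsilon).\tag{14}$$

**The oracle's loss.** Work on $\mathcal F_D$. Let $\pi$ be $\pi^\nu_{x_{-D}}$ conditioned on $[r-w,r+w]$, and put $\kappa_0=\kappa(\pi)$. Let $p_D(y\mid\rho)$ be the density of the evaluations in $D$, and let $\pi^y\propto p_D(y\mid\cdot)\,\pi$. If $W_D(y)\le C_0k$, then Lem. 3 with $\lambda=\xi_D(y)$ and $\gamma=C_0kw$ gives
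$$\pi^y(h)=\pi(h)+\kappa_0\big(\xi_D(y)+O(wk^2)\big),\qquad \kappa(\pi^y)\le2\kappa_0.\tag{15}$$
The law $\pi^{x_D}$ is $\pi_x^\nu$ conditioned on the same window. By (6) and $\varepsilon\le w\kappa(x)$, we get $0<\kappa(x)\le3\kappa_0$. Since $x\in\mathcal B$, we also get
$$\big|\pi(h)+\kappa_0\,\xi_D(x_D)-\theta\big|\le(6\eta+Cwk^2)\,\kappa_0.\tag{16}$$

Let $\mathcal Y$ be the event in (13) with the plus sign. If $c_*$ is small, (15) and (16) give $\pi^y(h)-\theta\ge c_0\sqrt k\,\kappa_0/2$ for $y\in\mathcal Y$. For these $y$, we also have $p_D(y\mid\rho)\ge p_D(y\mid r)/2$ throughout the window. Therefore
$$\begin{aligned}
\mathbb E[(m-\theta)_+\mid x_{-D}]
&\ge\int\big(h(\rho)-\theta\big)P_\rho(\mathcal Y)\,\pi^\nu_{x_{-D}}(d\rho)\\
&\ge\int_{\mathcal Y}\big(\pi^y(h)-\theta\big)\,\pi\big(p_D(y\mid\cdot)\big)\,dy-2\varepsilon\\
&\ge c_0^2\sqrt k\,\kappa_0/4-2\varepsilon .
\end{aligned}$$
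The minus sign gives the same bound for $(\theta-m)_+$. Since $\varepsilon\le3w\kappa_0$, we conclude that $b_D\ge c\sqrt k\,\kappa(x)$ on $\mathcal F_D$. As $b_D$ depends only on $X_{-D}$,
$$\mathbb E[\kappa\mathbf 1_{\mathcal F_D}]\le\frac C{\sqrt k}\,\mathbb E\big[b_D\,\mathbb P(\mathcal F_D\mid r,X_{-D})\big].$$
In case 1, (16) confines $\xi_D(x_D)$ to an interval of length $C\eta$ determined by $(r,X_{-D})$. The density bound then gives
$$\mathbb P(\mathcal F_D\mid r,X_{-D})\le C\eta.\tag{17}$$
In the other cases we bound this probability by $1$. Substituting in (14), and averaging over $p=\Theta$, completes the proof. ∎

## C STATIONARY CASE

### C.1 Loss of MEG (Proof of Thm. 1)

Condition on the past, and take $h$ to be the identity, so that $\kappa$ is the posterior variance. By Lem. 5(a), condition (11) holds with
$$\eta=Cw\Lambda,\qquad e=\mathbf 1\{\text{not }\nu\text{-good}\}+C\big(|\hat s_t-s_\nu|+\varepsilon\big).$$
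By Lem. 2, $\mathbb Ee\le C(\varepsilon+\mathcal E_t)$ after averaging over the past. Apply cases 2 and 1 of Prop. 1, with $3\Lambda$ in place of $\Lambda$. Since $CJe^{-3\Lambda}\le e^{-\Lambda}$, this proves (1) and (2).

For (3), take $\Lambda=4\log J$ and $k=1$. We bound (14) directly. Consider two $\nu$-good points in $\mathcal B$, both with $\kappa\ge\varepsilon/w$. By (6), their variances are at most $2w^2$ and their means are within $w+\varepsilon$ of their rewards. Their means differ by at most $8\eta w^2$, so their rewards differ by at most $3w$.

We may thus use (9), which did not rely on any comparison of scores. Together with (6), it gives
$$|\Delta|\le C\eta\big(v(\pi_0)+v(\pi_1)\big)\le C\eta M\bar v\le M\bar v/2 .$$
Since $\bar v>0$, the first part of (9) yields $M\le4\gamma$. Hence, on all such points, $\tau(r,x)$ lies in one fixed interval of length $C\Lambda$.

On $\mathcal F_{\{j\}}$ we have $|\xi_j|\le C_0$. So at good points of $\mathcal F_{\{j\}}$, the variable $\tau-\xi_j$ also lies in a fixed interval of length $C\Lambda$. This variable depends only on $(r,X_{-j})$. Given $r$, it is a constant plus a sum of independent terms with bounded third moments and total variance at least $cJ$. By Berry–Esseen, it falls in that interval with probability at most $C\Lambda/\sqrt J$. With (17),
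$$\mathbb E[\kappa\mathbf 1_{\mathcal F_{\{j\}}}]\le Cw^2\eta\Lambda/\sqrt J+C\varepsilon .$$
Finally, $\eta^2w^2\Lambda/\sqrt J\le C\Lambda^5J^{-5/2}$ and $J\varepsilon=J^{-3}$. Substituting in (14) proves (3). ∎

### C.2 Learning the Masked Score (Proof of Lem. 1)

Put $n=n_t$ and $u=Jn^{-1/(2+\beta)}$. We may assume $u<1$. Cover the class of each $p_j$ at radius $u/J$. Since $I\le CJ$, we have $\mathrm{TV}(P_r,P_\rho)\le C\sqrt J\,|r-\rho|$. Cover the reward laws at Wasserstein-1 radius $u/(C\sqrt J)$. Rounding distribution functions to a grid does so with $\exp(C\sqrt J/u)$ elements.

Combining these covers gives a family $\mathcal N$ of laws of $X$, with $\log|\mathcal N|\le CJ(J/u)^\beta$, that contains a law within $2u$ of $P=P_{\mu_t}$.

Let $P_n$ be the empirical law of the past evaluations. Let $\hat P\in\mathcal N$ minimize $\max_A|\hat P(A)-P_n(A)|$, where $A$ ranges over the sets on which one density in $\mathcal N$ exceeds another. This estimator (Yatracos, 1985; Devroye and Lugosi, 2001, Ch. 6) satisfies the deterministic inequality
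$$\mathrm{TV}(\hat P,P)\le3\min_{Q\in\mathcal N}\mathrm{TV}(Q,P)+2\max_A|P_n(A)-P(A)|.$$
The observations are independent and $\mathbb EP_n=P$. Hoeffding's inequality thus gives
$$\mathbb E\,\mathrm{TV}(\hat P,P)\le6u+C\sqrt{\log|\mathcal N|/n}\le Cu.$$

Take $\hat g_j=\mathbb E_{\hat P}[\psi_j\mid X_{-j}]$, with values in $[0,1]$, as the $j$-th fit. Let $g_j=\mathbb E_P[\psi_j\mid X_{-j}]$. Then
$$\mathbb E_P|g_j-\hat g_j|=(\mathbb E_P-\mathbb E_{\hat P})\big[\operatorname{sign}(g_j-\hat g_j)\,(\psi_j-\hat g_j)\big]\le2\,\mathrm{TV}(\hat P,P).$$
Averaging over $j$ proves the lemma. ∎

## D DRIFTING CASE (Proof of Thm. 2)

Let $G=\lceil e^{3\Lambda}\rceil$. We use App. A and B with $10\log G$ in place of $\Lambda$, so that $\varepsilon=G^{-10}$. Fix $t\ge2$, condition on the past, and write $\mu=\mu_t$ and $\nu=\nu_t$. Let $p(x\mid r)$, $p_\mu$ and $p_\nu$ be the densities of $P_r$, $P_\mu$ and $P_\nu$.

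**Unfamiliar rewards are rare.** Divide $[0,1]$ into $G$ equal cells. Call a cell *light* if its $\mu_t$-mass is below $G^{-2}$, and *heavy* otherwise. Let $\mathcal L_t$ be the union of the light cells. Up to and including the last round at which a cell is light, it receives at most $G^{-2}K_{\max}T+K_{\max}$ arms in expectation. Hence
$$\sum_{t=2}^TK_t\,\nu_t(\mathcal L_t)\le K_{\max}(T/G+G).\tag{18}$$

**A good event.** If $x$ satisfies (T1), then $L_x$ is $CJ$-Lipschitz. For $r$ in a heavy cell $\mathcal C$, it follows that
$$p(x\mid r)\le CG^2\int_{\mathcal C}p(x\mid\rho)\,\mu(d\rho).\tag{19}$$
Let $\mathcal G$ be the event that $(r,x)$ is $\mu$-good and $(\nu,\emptyset)$-concentrated, that $|\hat s_t(x)-s_\mu(x)|\le\varepsilon$, and that $p_\mu(x)\le Gp_\nu(x)$. We bound its failure probability under $r\sim\nu$.

- Typicality and $(\nu,\emptyset)$-concentration fail with probability at most $C\varepsilon$, by Lem. 2.
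- The bound on $p_\mu$ fails with probability at most $1/G$, by Markov's inequality.
- Cells are shorter than $w/2$. By (19) and Lem. 2(b), the typical points in heavy cells that are not $\mu$-good have probability at most $CG^2J\varepsilon^7$.
- By (19) and Markov's inequality, the typical points in heavy cells with $|\hat s_t-s_\mu|>\varepsilon$ have probability at most $CG^{12}\,\mathbb E_{P_\mu}|\hat s_t-s_\mu|$.

After averaging over the past, $\mathbb P(\mathcal G^c)\le\nu(\mathcal L_t)+C/G+CG^{12}\mathcal E_t$.

**Inversions under the new prior.** Take two points of $\mathcal G$ with $\hat s_t(x)\le\hat s_t(\tilde x)$. Apply Lem. 5(b) with $\zeta=2\varepsilon$. Its second alternative already has the form (11), with $\eta=C\Lambda$.

Under its first alternative, $\mathrm{TV}(\pi_x^\mu,\pi_{\tilde x}^\mu)\le G^{-4}$. Put $a(\rho)=p(x\mid\rho)/p_\mu(x)$, and define $\tilde a$ likewise. Then $\int|a-\tilde a|\,d\mu\le2G^{-4}$, so each heavy cell contains a point where $|a-\tilde a|\le2G^{-2}$. Since $\log a$ and $\log\tilde a$ are $CJ$-Lipschitz, throughout the heavy cells
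$$|a-\tilde a|\le2G^{-2}+C(J/G)(a+\tilde a).$$
The normalizers $Z=\int a\,d\nu$ and $\tilde Z=\int\tilde a\,d\nu$ are at least $1/G$. Using $|a-\tilde a|\le a+\tilde a$ on the light cells, we get
$$m(x)-m(\tilde x)\le\mathrm{TV}(\pi_x^\nu,\pi_{\tilde x}^\nu)\le\frac{\int|a-\tilde a|\,d\nu}{\max(Z,\tilde Z)}\le\frac{CJ}G+\pi_x^\nu(\mathcal L_t)+\pi_{\tilde x}^\nu(\mathcal L_t).$$
Thus (11) holds for all pairs, with $\eta=C\Lambda$ and
$$e=\mathbf 1_{\mathcal G^c}+CJ/G+\pi_x^\nu(\mathcal L_t).$$
The last term has mean $\nu(\mathcal L_t)$.

**Summing over rounds.** Apply case 3 of Prop. 1, with $k$ a large enough multiple of $\Lambda^2$ that $\eta\le c_*\sqrt k$ and $C\eta/\sqrt k\le1$. This gives
$$V_t^{(k)}-V_t\le CK_t\big(\nu_t(\mathcal L_t)+J/G+G^{12}\mathcal E_t\big).$$
The same bound holds for larger $k$, because $V_t^{(k)}$ is nonincreasing in $k$. The first round costs at most $K_{\max}$. By (18) and Lem. 1,
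$$R_T^{(k)}(h)\le CK_{\max}\big(JT/G+G+G^{12}JT^{1-1/(2+\beta)}\big).$$
The last term is at most $JT/G$ if $T\ge G^{13(2+\beta)}$, and at most $e^{C\Lambda}$ otherwise. Since $CJ/G\le e^{-\Lambda}$, the theorem follows. ∎

## E LOWER BOUND (Proof of Thm. 3)

**Construction.** Let $\omega=J^{-1/2}$, let $u$ be uniform on $\{-1,0,1\}$, and put $\vartheta=\omega u$. Fix $A\ge1$, and take $J$ large in terms of $A$. The constants $c$ and $C$ below do not depend on $A$. Let $\sigma_j=1$ for half of the evaluators and $\sigma_j=-1$ for the rest, and set
$$X_j=\vartheta+A\sigma_j\vartheta^2+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,1).$$

For (a), take $A=1$ and the two reward scales $r=\frac12+\vartheta\pm\vartheta^2$. For (b), take $r=\frac12+\vartheta$ and the two payoffs
$$\mathbf 1\{r>\tfrac12\}=\tfrac12(u+u^2),\qquad \mathbf 1\{r\ge\tfrac12\}=1+\tfrac12(u-u^2).$$
In each case, the mean of $X_j$ is a smooth function of $r$ near $1/2$. It has slope $1$ there and does not depend on $J$. Extend it to a $C^2$ function on $[0,1]$ with positive slope. With logistic $\psi_j$, the panel is diffuse and satisfies Asm. 1–3, with $B$ depending only on $A$.

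Up to a positive affine map, the payoff is $u\pm\alpha u^2$, with $\alpha=\omega$ in (a) and $\alpha=1$ in (b). The law of the evaluations does not depend on the sign, so neither does the behavior of a reward-free learner.

**The two optimal rankings disagree.** Given $u$, the sufficient statistics $Z_1=\omega\sum_jX_j$ and $Z_2=\omega\sum_j\sigma_jX_j$ are independent normals with unit variance and means $u$ and $A\omega u^2$. The posterior of $u$ is proportional to $\exp(uZ_1+u^2Y)$, where $Y=A\omega Z_2-(1+A^2\omega^2)/2$. Hence
$$a:=\mathbb E[u\mid X]=\frac{2e^Y\sinh Z_1}{1+2e^Y\cosh Z_1},\qquad b:=\mathbb E[u^2\mid X]=\frac{2e^Y\cosh Z_1}{1+2e^Y\cosh Z_1}.$$
Near $(Z_1,Y)=(0,-1/2)$, the pair $(a,Y)$ is a smooth coordinate system. In it, $\partial b/\partial Y\ge c$ and $|\partial b/\partial a|\le C$. For a small constant $c_1$, the density of $(a,Z_2)$ is bounded below on $\{|a|\le2c_1,\ |Z_2|\le2\}$.

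Consider the following event in one round, where $c_2$ is a small constant.

- Arm 1 has $|a_1|\le c_1$ and $Z_2\in[1,2]$.
- Arm 2 has $|a_2-a_1|\le c_2\alpha A\omega$ and $Z_2\in[-2,-1]$.
- Of the other arms, $K-1$ have $Z_1\ge10$ and the rest have $Z_1\le-10$. All of them have $|Z_2|\le2$.

This event has probability at least $c\alpha A\omega$. On it, under both scores $a\pm\alpha b$, the other arms lie above or below arms 1 and 2 by a constant margin. Also $b_1-b_2\ge cA\omega$. If $c_2$ is small enough, arm 1 beats arm 2 by $c\alpha A\omega$ under the plus sign, and loses to it by $c\alpha A\omega$ under the minus sign.

Every selection therefore loses at least this amount under one of the signs. The two expected regrets, measured in the payoffs $u\pm\alpha u^2$, sum to at least $cT(\alpha A\omega)^2$. After rescaling, one of the signs has $R_T^{(0)}\ge cTJ^{-5/2}$ in (a), and $R_T^{(0)}(h)\ge cTA^2/J$ in (b).

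**The value of $k$ evaluators.** The averages of the two halves of the panel are sufficient statistics. Removing $k$ evaluators keeps their conditional means and multiplies their variances by $1+O(k/J)$. This changes their conditional law by $O(k/J)$ in total variation. Applying the full oracle's rule to the new averages shows that $V_t^{(0)}-V_t^{(k)}$ is at most $Ck/J$ times the range of the payoff.

In (a) the range is $O(\omega)$, so $V_t^{(0)}-V_t^{(1)}\le CJ^{-3/2}$. This gives the second inequality of (a). In (b) we obtain $R_T^{(k)}(h)\ge(cA^2-Ck)T/J$, and it remains to choose $A$ large. ∎
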